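# Robust vertex centdian problem on tree networks with interval vertex weights and edge lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minmax regret vertex centdian problem on a tree with $n$ vertices when both the vertex weights and the edge lengths lie in rational intervals. For one facility we give an exact polynomial time algorithm, although the optimal regret is in general irrational. Its algebraic degree is at most $2n-1$ and can be $2n-10$ on a path. Every real number field is generated by the optimal regret of some instance, so worst case scenarios cannot always be written by radicals. For $p$ facilities we solve the problem in time $n^{O(p)}$ times a polynomial in the input size. When $p$ is part of the input the problem is NP-hard on paths, and under the exponential time hypothesis the exponent cannot be $o(p)$.

**Keywords** Minmax regret · Centdian location problem · Interval data · Algebraic degree

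## 1 Introduction

A centdian of a network minimizes a combination of two costs, the largest weighted distance to a client and the total weighted distance to all clients. The model goes back to Halpern (1976). Tamir et al. (1998) solved its $p$-facility version on trees in $O(pn^6)$ time. When the data are only known to lie in intervals, the minmax regret criterion asks for a location whose largest loss against the best location in hindsight is as small as possible.

For a single facility, each of the two costs has been treated with uncertain weights and uncertain lengths together. Chen and Lin (1998) gave a polynomial algorithm for the median on a tree. Averbakh and Berman (2000a) solved the center problem on a tree in $O(n^6)$ time, and Burkard and Dollani (2002) reduced this to $O(n^3\log n)$. On general networks with interval lengths both problems are NP-hard (Averbakh, 2003).

For the centdian, the two kinds of uncertainty have been treated separately. Conde (2008) gave an $O(n^3\log n)$ algorithm for trees in which every vertex has two interval weights, one for each cost. Li et al. (2018) considered interval weights on dynamic networks. Seyyedi Ghomi and Baroughi (2024) introduced the vertex problem on trees with interval lengths and one known weight per vertex, shared by both costs, and stated an $O(n^3\log n)$ bound.

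We ask what happens in this last model when the shared weights are uncertain too. Can the problem still be solved in polynomial time, and what do its worst case scenarios look like? To our knowledge, these questions have not been considered. The answer has three parts.

1. The single facility problem can be solved exactly in polynomial time. It reduces to $O(n^4\log n)$ polynomial equations in one variable, of degree at most $2n-1$ (Theorem 3.5).
2. Equations of high degree are unavoidable. The optimal regret can have degree $2n-10$ on a path with one uncertain edge, and on caterpillars it can generate any real number field (Theorems 4.2 and 4.3). It is rational as soon as one of the two costs, or one of the two kinds of uncertainty, is removed.
3. The problem is polynomial for every fixed number $p$ of facilities, with exponent $O(p)$. This includes the $p$-center and $p$-median problems. For variable $p$, the centdian problem is NP-hard on paths with known weights, and the order of the exponent is optimal under the exponential time hypothesis (Theorems 5.1 and 5.2).

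From Averbakh and Berman (2000a, 2000b) we take the ideas of fixing a rival location and a critical vertex, lengthening the path to that vertex, and searching the tree by convexity. Unsolvability by radicals is known for the Euclidean Weber problem (Bajaj, 1988), where the distances themselves contain square roots. Here every cost is piecewise bilinear in the scenario.

Section 2 states the problem. Section 3 describes the worst case scenarios and gives the single facility algorithm. Section 4 studies the optimal regret as an algebraic number, Sect. 5 treats several facilities, and Sect. 6 concludes.

## 2 Problem statement

Let $T=(V,E)$ be a tree with $n\ge2$ vertices. A scenario $s=(w,l)$ assigns a weight $w_v\in[w_v^-,w_v^+]$ to each vertex and a length $l_e\in[l_e^-,l_e^+]$ to each edge. All bounds are non-negative rationals. As in Seyyedi Ghomi and Baroughi (2024), zero weights and lengths are allowed, and our constructions use them. The *width* of $e$ is $l_e^+-l_e^-$. We write $P[u,v]$ for the path from $u$ to $v$, and $d$ for distance in the scenario at hand.

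Given rationals $\lambda,\mu\ge0$ and a set $X$ of $p$ vertices, put

$$f_c(X,s)=\max_v w_vd(X,v),\qquad f_m(X,s)=\sum_v w_vd(X,v),\qquad f=\lambda f_c+\mu f_m .$$

A vertex attaining the maximum in $f_c(X,s)$ is *critical* for $X$. The robust vertex $p$-centdian problem is to find

$$Z^*=\min_{|X|=p}Z(X),\qquad Z(X)=\max_s\max_{|Y|=p}\,[f(X,s)-f(Y,s)], \tag{1}$$

and an optimal $X$. We call $Y$ the *rival*. The algorithms below work for all $\lambda,\mu$. All examples and lower bounds use $\lambda=\mu=1$, the objective of Seyyedi Ghomi and Baroughi (2024). Time is measured in bit operations, and $|I|$ is the input size. A real algebraic number is represented by an integer polynomial and an isolating interval.

Fix $X$, $Y$ and a vertex $i$. Let $\kappa_i=\lambda+\mu$ and $\kappa_v=\mu$ for $v\ne i$, and put

$$h_v=d(Y,v),\qquad \delta_v=d(X,v)-h_v,\qquad c_v=\kappa_vd(X,v)-\mu h_v .$$

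Define

$$\Phi(s)=\lambda w_id(X,i)-\lambda f_c(Y,s)+\mu\sum_vw_v\delta_v=\sum_vc_vw_v-\lambda f_c(Y,s). \tag{2}$$

Then $Z(X)=\max_{Y,i}\max_s\Phi(s)$. If $\lambda>0$ and $\Phi(s)=Z(X)$, then $i$ is critical for $X$ under $s$.

**Remark 2.1** Endpoints of intervals do not suffice, even with known weights. Take $p=1$ and a path $x,y,z$ with weights $2,1,1$, where $l_{xy}=t\in[1/4,5/2]$ and $l_{yz}=2$. The vertex $z$ is always the worst, and $f(x,s)-f(y,s)=\min\{t,2-t\}$. Thus $Z(x)=1$ and $Z(y)=1/2$. The endpoints alone would give $x$ the regret $1/4$ and select it. The candidate scenarios of Seyyedi Ghomi and Baroughi (2024) use endpoints only, so we do not rely on the lemmas of that paper.

## 3 Worst case scenarios of the robust centdian problem

We determine the worst case weights first and the worst case lengths second, both for arbitrary $p$ and fixed $X,Y,i$. We then combine them for $p=1$.

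### 3.1 Worst case vertex weights

Let $\bar r=(\max_vw_v^+)\sum_el_e^+$. A pair $(l,r)$ is *feasible* if $l$ respects the length intervals and $\max_vw_v^-h_v\le r\le\bar r$. For such a pair put

$$\Psi(l,r)=-\lambda r+\max\Big\{\sum_vc_vw_v:\ w_v^-\le w_v\le w_v^+,\ w_vh_v\le r\text{ for all }v\Big\}.$$

The maximum is attained at

$$w_v=\begin{cases}w_v^-&\text{if }c_v\le0,\\ w_v^+&\text{if }c_v>0\text{ and }w_v^+h_v\le r,\\ r/h_v&\text{otherwise.}\end{cases} \tag{3}$$

In the third case $h_v>0$.

**Lemma 3.1** *The function $\Psi$ is upper semicontinuous, and $\max\Psi=\max\Phi$. A maximizer of $\Psi$, completed by the weights (3), gives a maximizer of $\Phi$.*

**Proof** The superlevel sets of $\Psi$ are projections of compact sets of triples $(w,l,r)$, so they are closed. Every scenario $s=(w,l)$ satisfies $\Phi(s)\le\Psi(l,f_c(Y,s))$. Conversely, the weights (3) give $f_c(Y,s)\le r$, and hence $\Phi(s)\ge\Psi(l,r)$. □

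### 3.2 Worst case edge lengths

The lengths on a directed path form a *staircase* if there is an edge, the *step*, such that all earlier edges are at their lower bounds and all later edges are at their upper bounds. Each attainable total length belongs to exactly one staircase. Among all length vectors with that total, the staircase minimizes the length of every initial subpath.

Let $C$ be a set of $p-1$ edges whose deletion leaves one vertex of $Y$ in each component. Mark the vertices of $X\cup Y\cup\{i\}$ and the ends of the edges in $C$. Let $T_0$ be the smallest subtree containing them, and also mark its vertices of degree at least three. At most $8p-4$ vertices are marked. They divide $T_0$ into fewer than $8p$ paths, called *segments*.

A segment is either an edge of $C$, which we direct arbitrarily, or lies in one component of $T-C$. In the second case the path from that component's vertex of $Y$ reaches the segment at an end, and we direct the segment away from this end.

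**Lemma 3.2** *For some such $C$, the function $\Phi$ has a maximizer in which every segment is a staircase and every edge outside $T_0$ is at its lower bound.*

**Proof** Take any maximizer, and let $C$ be the complement of a shortest path forest rooted at $Y$. Then $h_v=d(y(v),v)$, where $y(v)$ is the vertex of $Y$ in the component of $v$. Keep the weights. Replace the lengths on each segment by the staircase with the same total, and lower all edges outside $T_0$.

Distances between marked vertices do not change. An interior vertex $v$ of a segment moves toward the initial end by some $\varepsilon_v\ge0$. Its distance to $y(v)$ falls by $\varepsilon_v$, and its distance to any marked vertex falls by at most $\varepsilon_v$. The same holds for $v\notin T_0$, where $\varepsilon_v$ is the shift of its attachment vertex plus the shortening of its path to $T_0$.

Hence no $h_v$ increases, no $\delta_v$ decreases, and $d(X,i)$ is unchanged. By (2), $\Phi$ does not decrease. □

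### 3.3 Worst case scenarios for a single facility

Let $X=\{x\}$ and $Y=\{y\}$, and let $u$ be the vertex at which the path from $i$ meets $P[y,x]$. The segments are the nontrivial paths among $P[y,u]$, $P[u,x]$ and $P[u,i]$.

After applying Lemma 3.2, we may replace the lengths on all of $P[y,x]$ by one staircase with the same total. This increases no $h_v$ and decreases no $d(x,v)$, so $\Phi$ does not decrease. The lengths are now a function $l(\tau,\sigma)$ of the excesses $\tau\in[0,\bar\tau]$ and $\sigma\in[0,\bar\sigma]$ of $P[y,x]$ and $P[u,i]$ over their least lengths.

Let $\theta_v$ and $\eta_v$ be the total widths of the edges of $P[y,x]$ and of $P[u,i]$, respectively, that are not on $P[y,v]$. Writing $d^-$ for distance under the lower bounds, we have

$$\begin{aligned}h_v&=d^-(y,v)+(\tau-\theta_v)^++(\sigma-\eta_v)^+,\\ d(x,v)&=d^-(x,v)+\min\{\tau,\theta_v\}+(\sigma-\eta_v)^+ .\end{aligned} \tag{4}$$

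Note that $\eta_v<\bar\sigma$ implies $\theta_v=\theta_u$.

Let $D$ be the convex polygon of all $(\tau,r)$ for which $(l(\tau,0),r)$ is feasible. By (4), the largest feasible $\sigma$ at a point of $D$ is

$$\sigma(\tau,r)=\min\{\bar\sigma,\Gamma(\tau,r)\},\qquad \Gamma(\tau,r)=G(r)-(\tau-\theta_u)^+,$$

where

$$G(r)=\min\{r/w_v^--d^-(y,v)+\eta_v:\ \eta_v<\bar\sigma,\ w_v^->0\}.$$

An empty minimum is $+\infty$.

**Lemma 3.3** *If the pair $(y,i)$ attains $Z(x)$, then $\Psi$ has a maximizer of the form $(l(\tau,\sigma),r)$ with $(\tau,r)\in D$ and $\sigma=\sigma(\tau,r)$.*

**Proof** Among the maximizing triples $(\tau,\sigma,r)$, which form a nonempty compact set, choose one with largest $\sigma$. Take the weights (3), and suppose that $\sigma<\sigma(\tau,r)$.

Raising $\sigma$ by a small $\varepsilon>0$ lengthens one edge $e$ of $P[u,i]$. Let $U$ be the component of $T-e$ containing $i$. For $v\in U$, both $h_v$ and $d(x,v)$ grow by $\varepsilon$, and $\delta_v$ keeps the common value $\delta=d(x,u)-d(y,u)$. These quantities do not change outside $U$.

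**Case 1.** Let $\delta>0$. Keep the weights. If $\lambda=0$, then $\Phi$ is unchanged. Otherwise $i$ is critical for $x$, and every $j\in U$ that is critical for $y$ satisfies

$$w_j\delta=w_jd(x,j)-w_jh_j\le w_id(x,i)-w_ih_i=w_i\delta .$$

Thus $w_j\le w_i$. For small $\varepsilon$, the cost $f_c(y,s)$ therefore grows by at most $w_i\varepsilon$, while $w_id(x,i)$ grows by exactly that amount. So $\Phi$ does not decrease. Take the new value of $f_c(y,s)$ as $r$.

**Case 2.** Let $\delta\le0$. Keep $r$. By (3), the vertices of $U\setminus\{i\}$ have their lower weights, so they still satisfy $w_vh_v\le r$ after the change. Replace $w_i$ by

$$w_i'=\min\{w_i,\ r/(h_i+\varepsilon)\}\ge w_i^- .$$

Then $w_i'(h_i+\varepsilon)\ge w_ih_i$ and $w_i'\delta\ge w_i\delta$. Since $c_iw_i=\lambda w_ih_i+(\lambda+\mu)w_i\delta$, the value of $\Psi$ does not decrease.

Both cases give a maximizer with larger $\sigma$, a contradiction. □

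We now substitute $\sigma=\sigma(\tau,r)$ and regard $\Psi$ as a function on $D$.

**Lemma 3.4** *In polynomial time one can construct $O(n^2)$ rational points and open line segments with rational ends in $D$, one of which contains a maximizer of $\Psi$ over $D$. On each of these line segments, parametrized affinely by $z\in(0,1)$,*

$$\Psi=Q(z)+\sum_{k}\frac{\rho_k}{z-\pi_k}, \tag{5}$$

*where $Q$ is a polynomial of degree at most two, there are at most $n-1$ fractions, and all coefficients are rational.*

**Proof** We subdivide $D$ so that on each relatively open face all $h_v$ and $d(x,v)$ are affine and each vertex stays in one case of (3). If $G=+\infty$, omit the cuts involving $G$.

First draw the boundary lines of $D$, the lines $\tau=\theta_v$, the horizontal lines through the breakpoints of $G$, and the level curves $\Gamma=\eta_v$ and $\Gamma=\bar\sigma$. This makes $\sigma$ and the functions (4) affine on each face.

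Next we fix the signs in (3). At every point, $h_v$ equals one of

$$d^-(y,v)+(\tau-\theta_v)^+,\quad d^-(y,v)+(\tau-\theta_v)^++\bar\sigma-\eta_v,\quad d^-(y,v)+G(r)-\eta_v .$$

Since $G$ is concave, $O(1)$ further lines fix the sign of $r-w_v^+h_v$. For $v\ne i$, the function $c_v=\mu\delta_v$ has at most two affine pieces, and $c_i$ has $O(n)$ pieces. Add the zero lines of these pieces.

We have drawn $O(n)$ lines and $O(n)$ pairwise disjoint convex polygonal curves, whose corners lie on the lines. A line meets such a curve in at most two points or in a line segment. So the subdivision has $O(n^2)$ vertices and edges.

Consider a horizontal line in a two-dimensional face. For every $v$, at least one of $h_v$ and $d(x,v)$ is constant along it. This is immediate from (4) if $(\sigma-\eta_v)^+$ is constant. Otherwise $\tau>\theta_u=\theta_v$ and $\sigma$ has slope $-1$, so $h_v$ is constant. Each term $c_vw_v$ is either affine or equal to

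$$r\,\big(\kappa_vd(x,v)/h_v-\mu\big),$$

and is therefore convex along the line. If a maximizer lies in the face, then $\Psi$ is constant on the horizontal chord through it. By upper semicontinuity, the ends of this chord are maximizers too. Hence some vertex or edge of the subdivision contains a maximizer.

On an edge, each term is affine or is a quadratic divided by the affine function $h_v$. Since $h_y=0$, the second form occurs for at most $n-1$ vertices. This gives (5). □

**Theorem 3.5** *For $p=1$, problem (1) can be solved exactly in polynomial time, by solving $O(n^4\log n)$ univariate polynomial equations of degree at most $2n-1$. Every value $Z(x)$ is algebraic of degree at most $2n-1$.*

**Proof** Fix $x$ and apply Lemma 3.4 to all $n^2$ pairs $(y,i)$. The derivative of (5) has a numerator of degree at most $2n-1$. As candidates take the rational points of the lemma and the zeros of these numerators in $(0,1)$. Use the midpoint when (5) is constant.

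By Lemmas 3.1, 3.3 and 3.4, the largest candidate value is $Z(x)$. It lies in $\mathbb Q$ or in $\mathbb Q(z)$ for one of the zeros $z$, which proves the degree bound. All polynomials have polynomial bit size. Root isolation, evaluation by resultants and comparison of two real algebraic numbers take polynomial time (Basu et al., 2006). So we obtain $Z(x)$ and a worst case pair $(s,y)$ from $O(n^4)$ equations.

If $Z(x)=0$, then $x$ is optimal. Otherwise $f(y,s)<f(x,s)$. Let $x'$ be outside the component of $T-x$ containing $y$. The function $f(\cdot,s)$ is convex along $P[x',y]$, which contains $x$. Hence $f(x',s)\ge f(x,s)$, and so $Z(x')\ge Z(x)$.

We may thus record $x$ and discard all such $x'$. Choosing $x$ as a centroid of the remaining subtree ends the search after $O(\log n)$ evaluations. □

## 4 Algebraic degree of the optimal regret

In this section $p=1$ and, except in Remark 4.5, $\lambda=\mu=1$. Let $m\ge1$ and $L=20m+3$. Call rational parameters $a_1,\dots,a_m,b_1,\dots,b_m,\omega$ *admissible* if

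$$1<a_k<3,\qquad b_k\ge(L-a_k)/2,\qquad 3/2<\omega<5/2 .$$

In particular $b_k>10m$. They define the following caterpillar.

- Join $x$ to $u$ by a path of length $L$. For each $k$, it has a vertex $q_k$ at distance $(L-a_k)/2$ from $u$.
- Attach a leaf $v_k$ to $q_k$ by an edge of length $b_k-(L-a_k)/2$. If this length is zero, let $v_k$ replace $q_k$. Then $d(u,v_k)=b_k$ and $d(x,v_k)=a_k+b_k$.
- Continue the path from $u$ through $y_1,y_2,y_3$. The edge $uy_1$ has uncertain length $t\in[0,1]$, and the other two edges have length zero.
- The weights of $u$, $y_j$ and $q_k$ are $1$, $\omega/3$ and $0$. The weight of $v_k$ lies in $[0,1/b_k]$, and that of $x$ lies in $[0,W]$.

Put

$$g(t)=\sum_{k=1}^m\frac{t(a_k-t)}{b_k+t},\qquad \varphi(t)=(\omega+2)L+(\omega-2)t+g(t).$$

Then

$$g'(t)=-m+\sum_{k=1}^m\frac{b_k(a_k+b_k)}{(b_k+t)^2}. \tag{6}$$

So $\varphi$ is strictly concave on $[0,1]$. Also $g'(0)<3/10$ and $g'(1)>-1/10$, whence $|g'|<1/2$ on $[0,1]$.

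**Lemma 4.1** *For admissible parameters and sufficiently large $W$, the vertex $x$ is the unique robust centdian, and $Z^*=\max_{0\le t\le1}\varphi(t)$.*

**Proof** The cost $f(x,s)$ does not depend on $w_x$, and the other costs are nondecreasing in $w_x$. So $Z(x)$ can be computed with $w_x=0$. All other vertices are at distance at least $L/2$ from $x$, so their maximum regrets tend to infinity with $W$. It remains to compute $Z(x)$.

In every scenario $f_c(x,s)=L$, because $\omega(L+1)/3\le L$ and $(a_k+b_k)/b_k\le2$.

Let the rival be some $y_j$, and put $r=f_c(y_j,s)$. Then $r\ge t$ and $w_{v_k}\le r/(b_k+t)$. The regret is

$$\begin{aligned}&(L-r)+(L-t)+\omega(L+t)+\sum_kw_{v_k}(a_k-t)\\&\qquad\le(\omega+2)L+(\omega-1)t-r\Big(1-\sum_k\frac{a_k-t}{b_k+t}\Big)\le\varphi(t),\end{aligned}$$

since the last bracket is positive. Equality holds for the permitted weights $w_{v_k}=t/(b_k+t)$.

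Let the rival be $u$. Neither $f_c(x,s)$ nor $f_m(x,s)-f_m(u,s)$ depends on $t$, and $f_c(u,s)$ is nondecreasing in $t$. So we may take $t=0$, and then $u$ has the same cost as $y_1$.

Finally, move the rival from $u$ to some $q_k$ or $v_k$, over a distance $\ell$. The vertices $v_1,\dots,v_m$ have total weight at most $1/10$. Thus $f_m$ grows by at least $(1+\omega-1/10)\ell$, and $f_c$ falls by at most $\ell/10$. These rivals are no better than $u$. □

We use Hilbert's irreducibility theorem in the following form (Lang, 1983, Chap. 9). If $H\in\mathbb Q[X_1,X_2]$ is irreducible and has degree $k\ge1$ in $X_2$, then the rationals $\omega$ for which $H(\omega,X_2)$ is irreducible of degree $k$ are dense in $\mathbb R$.

**Theorem 4.2** *For every $n\ge6$ there is an instance on a path with $n$ vertices, interval weights and one uncertain edge, such that $Z^*$ has degree $2n-10$ over $\mathbb Q$.*

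**Proof** Let $m=n-5$. Choose distinct rationals $a_k\in(1,3)$ and put $b_k=(L-a_k)/2$, so that the tree is a path. In the field $\mathbb Q(t)$ consider

$$\Omega=2-g'(t),\qquad A=(\Omega+2)L+(\Omega-2)t+g(t).$$

By (6), $\Omega$ has exactly $m$ poles, all double, so $[\mathbb Q(t):\mathbb Q(\Omega)]=2m$. Differentiation gives $A'=(L+t)\Omega'$.

Let $H$ be the irreducible polynomial with $H(\Omega,A)=0$, and let $H_1,H_2$ be its partial derivatives. By minimality, $H_2(\Omega,A)\ne0$. Differentiating the identity gives

$$L+t=-H_1(\Omega,A)/H_2(\Omega,A).$$

Hence $\mathbb Q(\Omega,A)=\mathbb Q(t)$, and $H$ has degree $2m$ in its second variable.

The function $\Omega$ maps $(0,1)$ onto an open subinterval of $(3/2,5/2)$. Choose a rational $\omega=\Omega(t^*)$ in this interval, with $t^*\in(0,1)$, such that $H(\omega,\cdot)$ is irreducible of degree $2m$. For this $\omega$ we have $\varphi'(t^*)=0$. By Lemma 4.1 and concavity, $Z^*=\varphi(t^*)=A(t^*)$, which is a root of $H(\omega,\cdot)$. □

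**Theorem 4.3** *For every number field $K\subset\mathbb R$ of degree $\nu$, there is an instance on a caterpillar with $4\nu+5$ vertices, interval weights and one uncertain edge, such that $\mathbb Q(Z^*)=K$.*

**Proof** Let $m=2\nu$. We first choose parameters for which $\varphi'$ has many real and many nonreal zeros. We then perturb the $a_k$.

**Step 1.** Take an integer $\Lambda>L$ and a rational $\varepsilon\in(0,1)$. Put

$$a_k=2,\qquad b_{2j-1}=\Lambda^j,\qquad b_{2j}=\Lambda^j+\varepsilon\quad(1\le j\le\nu),\qquad \omega=2-g'(1/2).$$

All admissibility conditions hold strictly, and

$$\varphi'(t)=-m-g'(1/2)+\sum_k\frac{b_k(b_k+2)}{(b_k+t)^2},\qquad\varphi'(1/2)=0 .$$

At $t=-\Lambda^{j+1/2}$, the sum tends to $2(\nu-j)\le m-2$ as $\Lambda\to\infty$, uniformly in $\varepsilon$. Fix $\Lambda$ so large that $\varphi'$ is negative at these $\nu$ points. Since $\varphi'$ tends to $+\infty$ at its poles, it has a zero in each interval $(-\Lambda^{j+1/2},-\Lambda^j-\varepsilon)$.

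As $\varepsilon\to0$, we have

$$\varepsilon^2\varphi'(-\Lambda^j+\varepsilon\zeta)\longrightarrow\Lambda^j(\Lambda^j+2)\big(\zeta^{-2}+(\zeta+1)^{-2}\big),$$

locally uniformly on $\mathbb C\setminus\{0,-1\}$. The limit vanishes at $\zeta=(-1\pm\sqrt{-1})/2$. By Hurwitz's theorem, we can fix $\varepsilon$ so that $\varphi'$ has a nonreal conjugate pair of zeros near each $-\Lambda^j$. Thus, besides $1/2$, it has $\nu$ distinct negative zeros and $\nu$ distinct nonreal pairs of zeros.

**Step 2.** Let $\iota_1,\dots,\iota_\nu$ be the embeddings of $K$ in $\mathbb C$, with $\iota_1$ the inclusion. Let $\mathcal E$ be the real space of all $z\in\mathbb C^\nu$ such that $z_j=\overline{z_k}$ whenever $\iota_j=\overline{\iota_k}$. The embeddings map a $\mathbb Q$-basis of $K$ to an $\mathbb R$-basis of $\mathcal E$, so the image of $K$ is dense in $\mathcal E$. The image of the primitive elements is also dense, because the other elements lie in finitely many proper subspaces.

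By Step 1, there is a $z\in\mathcal E$ whose coordinates are distinct nonzero zeros of $\varphi'$, with $z_1=1/2$. The vector $(\varphi(z_j))_j$ also belongs to $\mathcal E$. Choose $\xi\in K$ and a primitive element $\alpha\in K$ with $\iota_j\xi$ close to $z_j$ and $\iota_j\alpha$ close to $\varphi(z_j)$, for all $j$.

Keep the $b_k$ and $\omega$ fixed, and write $\varphi_a$ to show the dependence on $a=(a_1,\dots,a_m)$. This dependence is affine. Written in a $\mathbb Q$-basis of $K$, the conditions

$$\varphi_a(\xi)=\alpha,\qquad\varphi_a'(\xi)=0 \tag{7}$$

are $2\nu$ rational linear equations in $2\nu$ unknowns. Over $\mathbb C$ they are equivalent to

$$\varphi_a(\iota_j\xi)=\iota_j\alpha,\qquad\varphi_a'(\iota_j\xi)=0\qquad(1\le j\le\nu).$$

This is a small perturbation of the system $\varphi_a(z_j)=\varphi(z_j)$, $\varphi_a'(z_j)=0$, which has the solution $a=(2,\dots,2)$.

The latter system is nonsingular. Indeed, if $a$ solves its homogeneous part, then $\sum_ka_k/(b_k+t)$ has a double zero at each $z_j$. Its numerator has degree at most $2\nu-1$, so it vanishes identically. As the $b_k$ are distinct, $a=0$.

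For sufficiently close $\xi$ and $\alpha$, system (7) therefore has a unique solution. It is rational and close to $(2,\dots,2)$, so it is admissible. Moreover $\xi\in(0,1)$. Lemma 4.1 and concavity give $Z^*=\varphi_a(\xi)=\alpha$. □

**Corollary 4.4** *There is an instance with 25 vertices in which neither $Z^*$ nor any worst case scenario of the robust centdian can be expressed by radicals.*

**Proof** Apply Theorem 4.3 to the field generated by the real root of $z^5-z-1$, whose Galois group is $S_5$. The number $Z^*$ lies in the field generated by the coordinates of any such scenario. □

**Remark 4.5** Both costs and both kinds of uncertainty are needed for an irrational value. If all weights or all lengths are known, maximizing $\Phi$ is a rational linear program. If $\lambda=0$, then $\Phi$ is bilinear and is maximized at a corner of the scenario box. If $\mu=0$ and $Z(x)>0$, then $\delta_i>0$ in a worst case. Raising $w_i$ to $w_i^+$ and lowering every other $w_v$ to $w_v^-$ then does not decrease $\Phi$, and we again have a linear program.

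## 5 The robust vertex p-centdian problem

We use two standard results (Renegar, 1992; Basu et al., 2006). The faces of an arrangement of $N$ rational hyperplanes in $\mathbb R^k$ can be listed in time $N^{O(k)}\beta^{O(1)}$, where $\beta$ bounds the bit size of the coefficients. Also, $k$ existential quantifiers can be eliminated from a formula with one free variable and $N$ polynomials of degree at most $\Delta$ in time $(N\Delta)^{O(k)}\beta^{O(1)}$.

**Theorem 5.1** *Problem (1) can be solved exactly in time $n^{O(p)}|I|^{O(1)}$.*

**Proof** Enumerate $X$, $Y$, $i$, the set $C$ of Lemma 3.2, and the step of every segment. There are $n^{O(p)}$ choices. For each choice, the remaining variables are $r$ and the lengths of the steps. There are at most $8p$ of them, and every distance between two vertices is affine in them.

Form the arrangement of the bounds on these variables and the hyperplanes

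$$d(u,v)=d(u',v),\qquad r=w_v^\pm d(y,v),\qquad \kappa_vd(x,v)=\mu d(y,v),$$

for $v\in V$, $u,u'\in X\cup Y$, $x\in X$ and $y\in Y$. It has $n^{O(p)}$ faces. Feasibility, the nearest facilities and the cases in (3) are constant on each face. So on a feasible face $\Psi$ is a quotient of polynomials of degree $O(n)$, with positive denominator.

Quantifier elimination describes the set of values of $\Psi$ on this face by univariate polynomials of degree $n^{O(p)}$, and thus gives its supremum. By Lemmas 3.1 and 3.2, $Z(X)$ is the largest supremum obtained for $X$. Pairwise comparisons of these algebraic numbers solve (1) within the stated time. □

**Theorem 5.2** *If $p$ is part of the input, problem (1) is NP-hard, even on paths with known weights and $\lambda=\mu=1$. Under the exponential time hypothesis, this case cannot be solved in time $F(p)|I|^{o(p)}$ for any function $F$.*

**Proof** We reduce from the following problem. Given $q\ge2$ finite sets $B_1,\dots,B_q$ of non-negative rationals, each containing $0$, and a target $\Theta>0$, decide whether one number can be chosen from each set with sum $\Theta$. Subset sum is the case $|B_j|=2$. By scaling, assume that all numbers, including $\Theta$, are at most $\varepsilon=1/(4q)$. Put

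$$\gamma=\frac{1+\Theta}{q-\Theta},\qquad N=3q,\qquad M=10N,\qquad p=2q+3 .$$

Then $1/q\le\gamma<1$ and $\gamma(1-\varepsilon)\ge\varepsilon$.

The path consists of blocks $0,\dots,q$, joined by edges of length $M$.

- Block $0$ has four vertices of weights $M,N,N,M$. Its edge lengths are $[0,M]$, $1$ and $[0,M]$.
- Block $j\ge1$ has vertices at the positions $B_j\cup\{1\}$ on a line. The vertex $u_j$ at $0$ has weight $1$, the vertex $u_j'$ at $1$ has weight $1+\gamma$, and the others have weight $0$. A last vertex of weight $M$ is joined to $u_j'$ by an edge of length $\ell_j\in[0,M]$.

Call the $q+2$ vertices of weight $M$ *anchors*. We show that $Z^*\le2N+\Theta$ exactly when the required choice exists.

Call $X$ *regular* if it consists of all anchors and one more vertex in each block. Let $x_j$ be the position of this vertex in block $j\ge1$. That block contributes at most $1+\gamma(1-x_j)\le2$ to $f_m(X,s)$, and block $0$ contributes at most $N$. Also $f_c(X,s)\le N$, so $f(X,s)\le3N$ in every scenario.

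**Necessity.** Give all uncertain edges length $M$. Deleting the edges of length $M$ leaves $p$ pieces, each containing a vertex of weight at least $1$. An irregular $X$ misses a piece, so $Z(X)\ge M-3N>2N+\Theta$.

Now let $X$ be regular and put $\bar x=\sum_jx_j$. In block $0$, give length $0$ to the uncertain edge at the inner vertex chosen by $X$, and length $M$ to the other. Let the rival take all anchors and the other inner vertex.

If all $\ell_j=0$ and the rival takes every $u_j$, the regret is $2N+\bar x$. If all $\ell_j=M$ and the rival takes every $u_j'$, the regret is

$$2N+\gamma(q-\bar x)-1=2N+\Theta+\gamma(\Theta-\bar x).$$

So $Z(X)\le2N+\Theta$ forces $\bar x=\Theta$. Since $\Theta<1$, each $x_j$ then belongs to $B_j$.

**Sufficiency.** Let $X$ be regular, with $x_j\in B_j$ and $\bar x=\Theta$. Let $Y$ be optimal for an arbitrary scenario $s$. Since $f(Y,s)\le3N$, each anchor is within $3/10$ of $Y$. Anchors are at least $1$ apart, so their nearest facilities are distinct. Moving such a facility onto its anchor, over a distance $\ell$, saves $M\ell$. The vertices that are not anchors have total weight at most $3N$, so the move adds at most $6N\ell$ to $f$. Hence we may assume that $Y$ contains all anchors.

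If $Y$ has no other vertex in block $0$, every vertex of that block is at least as close to $X$ as to $Y$. The regret is then at most $2+2q\le2N$.

Otherwise, let $k_j$ be the number of vertices of $Y$ in block $j\ge1$ other than its anchor. Then $\sum_jk_j\le q$. Let $r=f_c(Y,s)$, and let $\Delta_j$ be the contribution of block $j$ to $f_m(X,s)-f_m(Y,s)$. The regret is at most

$$2N-r+\sum_{j=1}^q\Delta_j. \tag{8}$$

We claim that $\Delta_j\le\gamma(1-x_j)+k_j-1$. For $k_j\ge2$, this follows from the bound on the cost of $X$ in the block. For $k_j=0$, we have $\Delta_j\le x_j-1$, and $x_j\le\varepsilon\le\gamma(1-x_j)$. For $k_j=1$, with the rival facility at position $y_j$,

$$\Delta_j=x_j-y_j+(1+\gamma)\big(\min\{1-x_j,\ell_j\}-\min\{1-y_j,\ell_j\}\big). \tag{9}$$

This is at most $\max\{x_j,\gamma(y_j-x_j)\}\le\gamma(1-x_j)$, which proves the claim. If $r\ge1$, then (8) is therefore at most $2N-1+\gamma(q-\Theta)=2N+\Theta$.

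If $r<1$, every $u_j$ is at distance less than $1$ from $Y$. Thus $k_j=1$ and $y_j\le\varepsilon$ for all $j$. The cost of $u_j'$ is also less than $1$, and $(1+\gamma)(1-\varepsilon)\ge1$, so $\ell_j<1-\varepsilon$. Both minima in (9) then equal $\ell_j$. Hence $\Delta_j\le x_j$, and (8) is again at most $2N+\Theta$. This proves NP-hardness.

For the last assertion we use the usual grouping argument (compare Pătraşcu & Williams, 2010). Under the hypothesis, there is a $c>0$ such that subset sum with $k$ numbers of $O(k)$ bits cannot be solved in time $O(2^{ck})$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the standard reduction from 3-SAT.

Split the numbers into $q$ nearly equal groups, and let $B_j$ consist of all subset sums of group $j$. For fixed $q$, our instance has size $2^{k/q}k^{O(1)}$, and $p=2q+3$. An algorithm with running time $F(p)|I|^{o(p)}$ would give a contradiction for a sufficiently large constant $q$. □

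## 6 Conclusions

The robust vertex centdian problem on trees remains polynomially solvable for every fixed number of facilities when weights and lengths are both uncertain. Under the exponential time hypothesis, the exponent cannot be sublinear in the number of facilities.

For one facility, the largest algebraic degree of the optimal regret lies between $2n-10$ and $2n-1$, and every real number field occurs. The cause is the shared weight: a client's weight is raised for the sake of the median cost until it would increase the rival's center cost, which produces the quotients $r/h_v$ in (3). Our single facility algorithm is slower than those known for the center or the median alone, and reducing the number of equations it solves remains open.
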